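\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathrm{EN}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\feq}{\mathrm{feq}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Systemic Risk Measures with Fire Sales: Sharp Bounds for Equivariant and Polynomial-Time Bailouts}}
\author{Claude}
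\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systemic risk measures with random allocations for Eisenberg--Noe networks in which distressed banks sell illiquid assets. Fire sales make the bailout problem non-convex. We determine exactly how much additional capital is needed, in the worst case, if the allocation has to be permutation-equivariant or computable in polynomial time. The answer depends only on a bound $\theta<1$ on the elasticity of prices with respect to sales.

Equivariance in the banks costs a factor $1+\theta$. Equivariance in both banks and assets, as built into graph neural networks on the bank--asset graph, costs a factor $1/(1-\theta)$. The same two numbers are the thresholds of polynomial-time approximation for a fixed and for an arbitrary number of assets, respectively: they can be approached, and improving on them is NP-hard. The upper bounds hold for every network size, every distribution of scenarios and every monotone risk measure. They follow from two explicit reductions to the convex problem without fire sales.
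\end{abstract}

\bigskip
\noindent\textbf{Keywords:} systemic risk measure, financial network, fire sale, bailout, permutation equivariance, graph neural network, hardness of approximation\\
\textbf{Mathematics Subject Classification (2020):} 91G45, 91G70, 68Q17, 68T07\\
\textbf{JEL Classification:} C61, C63, G01, G21, G33

\section{Introduction}

A systemic risk measure reports the capital that is needed to make a financial system acceptable. In the approach of Biagini, Fouque, Frittelli and Meyer-Brandis \cite{BFFM}, the total amount is fixed today, while its distribution among the institutions may depend on the scenario. Gonon, Meyer-Brandis and Weber \cite{GMW} carried this approach over to networks with random cash positions $A$ and a random liability matrix $L$. They consider
\begin{align}\label{eq:intro}
\rho_b=\inf\Big\{c\geq 0 \;\Big|\; \exists\, Y\in L^0(\R_+^N):\ \sum_{i=1}^N Y_i=c,\ \eta\big(\Lambda(A+Y,L)\big)\leq b\Big\},
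\end{align}
where $\eta$ is a univariate risk measure and the main example of $\Lambda$ is the total payment shortfall in the model of Eisenberg and Noe \cite{EN}. They compute $\rho_b$ with graph neural networks (GNNs) and other permutation-equivariant architectures, and their experiments favour these over feedforward networks.

Convexity supports this programme in two ways. First, the best allocation in a given scenario solves a linear program; see for example \cite{LLPP}, and \cite{Demange} for the associated threat index. Second, averages of optimal allocations are optimal, so nothing is lost by insisting on equivariance. Both arguments fail once banks have to sell illiquid assets and thereby depress the prices at which others sell, as in \cite{AFM}, \cite{CLY}, \cite{CFS} and \cite{Feinstein}. The conclusion of \cite{GMW} asks what remains of the theory in the presence of such fire sales, and suggests that architectures on heterogeneous graphs may be required.

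Earlier work on bailouts with fire sales is local or numerical. Chen, Liu and Yao \cite{CLY} differentiate the equilibrium and identify a \emph{liquidity amplifier}, which is an infinitesimal precursor of the multiplier $1/(1-\theta)$ below. For the multi-asset model that we use, Ma, Zhu and Wu \cite{MZW} propose a heuristic based on successive linear programming, and Xiao, Ma, Xia and Zhu \cite{XMXZ} optimise a neural surrogate of the objective. Neither method bounds the distance to the global optimum. Hardness results are known for models with default costs \cite{EW}, \cite{JP} and for indivisible bailouts \cite{PK}; they rely on discontinuities or integrality constraints that are absent here. It is also known that GNNs can fail on highly symmetric mixed-integer programs \cite{CLWLY}. We are not aware of an earlier approximation guarantee for bailouts with fire sales, or of a bound on the capital lost through equivariance.

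We resolve both questions with sharp constants. Let $\theta<1$ bound the elasticity of the inverse demand functions (Assumption \ref{ass}). The worst-case ratio between the capital needed under a given restriction and the true systemic risk is as follows.
\begin{center}
\begin{tabular}{l|c}
Restriction on the allocation & Sharp factor\\ \hline
equivariant in the banks & $1+\theta$\\
polynomial time, fixed number of assets & $1+\theta$\\
equivariant in the banks and the assets & $1/(1-\theta)$\\
polynomial time, arbitrary number of assets & $1/(1-\theta)$
\end{tabular}
\end{center}
The computational entries are thresholds. Every larger factor is achievable up to an additive precision, and every smaller factor is NP-hard. In more detail, the contributions are the following.
\begin{itemize}
\item We show that freezing prices at their level without intervention, and then solving the convex problem of \cite{GMW}, secures the network with at most $1/(1-\theta)$ times the optimal capital (Theorem \ref{thm:upper}). Methods developed for the Eisenberg--Noe model therefore carry over with a guarantee.
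\item We show that a \emph{price guarantee} for sellers, combined with a linear program, lowers the factor to $1+\theta$ (Theorem \ref{thm:upper}). This bound remains valid for $\theta=1$, where the multiplier is infinite. Both reductions yield polynomial-time algorithms, the second one for a fixed number of assets (Theorem \ref{thm:alg}).
\item We prove that all four bounds are optimal, already for linear price impact and acyclic liabilities (Theorem \ref{thm:lower}). For $\theta=1$, which is essentially the standard condition for uniqueness of the equilibrium, approximation within any constant factor is NP-hard.
\end{itemize}

Section \ref{sec:prelim} sets up the clearing mechanism with fire sales. Section \ref{sec:risk} contains the two reductions and the resulting bounds on systemic risk, and Section \ref{sec:comp} turns them into algorithms. Section \ref{sec:lower} proves the matching lower bounds. The general theorems that we quote are stated in the appendix.

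\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$, $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. For vectors, $|x|$ is the $\ell^1$-norm, $\ip{x}{y}$ the scalar product, $x\odot y$ the componentwise product and $\mathbf 1$ the vector of ones. Inequalities and the minimum $x\wedge y$ are componentwise. The words increasing and decreasing are used in the weak sense.

\subsection{Eisenberg--Noe clearing mechanism}
Let $a\in\R_{++}^N$ be the cash positions of $N$ banks, and let $\ell\in\R_+^{N\times N}$ have zero diagonal, with $\ell_{ij}$ the amount that $i$ owes to $j$. Outside creditors are represented by a node without liabilities. Put $\bar\ell_i=\sum_j\ell_{ij}$ and $\pi_{ij}=\ell_{ij}/\bar\ell_i$, with $\pi_{ij}=0$ if $\bar\ell_i=0$. By \cite{EN}, the equation $p=\bar\ell\wedge(a+\pi^Tp)$ has a unique solution $\CV(a)\in[0,\bar\ell]$. By Theorem \ref{thm:tarski},
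\begin{align}\label{eq:sub}
\CV(a)\text{ is the greatest }p\in[0,\bar\ell]\text{ with }p\leq a+\pi^Tp.
\end{align}
Consequently, $\CV$ is increasing and concave, hence continuous, in $a$. As a limit of fixed-point iterates, it is Borel measurable in $(a,\ell)$. We suppress $\ell$ from the notation and set
\begin{align*}
\Lambda^{\EN}(a):=|\bar\ell-\CV(a)|,\qquad M(a,c):=\min\{\Lambda^{\EN}(a+y)\mid y\geq0,\ |y|=c\}.
\end{align*}
By \eqref{eq:sub}, $M(a,c)$ is the value of a linear program in $(p,y)$. It is continuous in $a$ and decreasing in $c$.

\subsection{Clearing with fire sales}
We use the model of Amini, Filipovi\'c and Minca \cite{AFM} in the multi-asset version with proportional liquidation from \cite{Feinstein}. A fixed parameter $\gamma_0\in[0,1)$ allows us to cover capital requirements as well (Remark \ref{rem:cfs}). The standard model is $\gamma_0=0$.

\begin{defn}
A financial network with $m$ illiquid assets is a tuple $g=(a,\ell,h,f)$. Here $h\in\R_+^{N\times m}$ is the matrix of holdings, with column sums $K_k>0$, and $f_1,\ldots,f_m:[\gamma_0,1]\to\R_{++}$ are continuous and decreasing. If the quantities $x=(x_1,\ldots,x_m)$ are liquidated, the prices are $F(x):=(f_k(x_k/K_k))_{k\in[m]}$.
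\end{defn}

All prices lie in the box $B:=\prod_k[f_k(1),f_k(\gamma_0)]$. At given prices $q\in B$, the payments, the liquidated fraction of each portfolio and the total liquidations are
\begin{align*}
P(a,q)&:=\CV(a+hq),\\
\Gamma_i(a,q)&:=\min\big\{t\in[\gamma_0,1]\;\big|\; a_i+(\pi^TP(a,q))_i+t\,(hq)_i\geq\bar\ell_i\big\},\quad\min\emptyset:=1,\\
X(a,q)&:=h^T\Gamma(a,q).
\end{align*}
The function $P$ is increasing in $(a,q)$, while $\Gamma$ and $X$ are decreasing. Moreover, $P$, $X$ and the $\Gamma_i$ of banks with non-zero holdings are continuous. Hence $\Psi_a(q):=F(X(a,q))$ is continuous and increasing in $(a,q)$.

\begin{defn}
The equilibrium price $Q(a)$ is the greatest fixed point of $\Psi_a:B\to B$. The total payment shortfall with fire sales is
\[
\Lambda(a):=|\bar\ell-P(a,Q(a))|=\Lambda^{\EN}(a+hQ(a)).
\]
\end{defn}

By Theorem \ref{thm:tarski},
\begin{align}\label{eq:subprice}
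q\in B,\quad q\leq\Psi_a(q)\quad\Longrightarrow\quad q\leq Q(a).
\end{align}
In particular, $Q$ is increasing and $\Lambda$ is decreasing. The iterates of $\Psi_a$ started at the top of $B$ decrease to $Q(a)$. Thus $Q$ and $\Lambda$ are Borel functions of $g$, where $f$ carries the supremum norm.

\begin{rem}\label{rem:cfs}
Suppose, in the spirit of \cite{CFS}, that equity has to cover a fraction $1-\gamma_0$ of the market value of the illiquid assets that a bank keeps. A bank that sells the fraction $s$ of its portfolio meets this requirement exactly when $t=\gamma_0+(1-\gamma_0)s$ satisfies the inequality defining $\Gamma_i$. This gives the above model, with $f_k$ expressed in the variable $t$.
\end{rem}

The following condition is in force throughout the paper.

\begin{assume}\label{ass}
There is $\theta\in[0,1]$ such that, for all $k\in[m]$ and $\gamma_0\leq z'<z\leq1$,
\[
\frac{f_k(z')-f_k(z)}{f_k(z')}\leq\theta\,\frac{z-z'}{z}.
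\]
\end{assume}

\begin{exa}
For $\theta=1$, the assumption says that the proceeds $zf_k(z)$ are increasing. The strict version of this property is the uniqueness condition of \cite{AFM} and \cite{Feinstein}.
\end{exa}

\begin{exa}
If $f_k$ is differentiable and log-concave, then
\[
1-\frac{f_k(z)}{f_k(z')}\leq\log f_k(z')-\log f_k(z)\leq(z-z')\frac{|f_k'(z)|}{f_k(z)}.
\]
The best $\theta$ is then the maximal elasticity $\max_z z|f_k'(z)|/f_k(z)$. It equals $\lambda$ for $f_k(z)=e^{-\lambda z}$ and $\lambda/(1-\lambda)$ for $f_k(z)=1-\lambda z$. If $\gamma_0=0$, price impact is linear, and a sale of all holdings lowers prices by $10\%$, then $\theta=1/9$. Our two factors are $10/9$ and $9/8$ in this case.
\end{exa}

\begin{lem}\label{lem:el}
For $\gamma_0K\leq x'\leq x\leq K$ and $k\in[m]$,
\begin{align}
x_k\big(F_k(x')-F_k(x)\big)&\leq\theta F_k(x')(x_k-x'_k),\label{eq:el1}\\
x'_k\big(F_k(x')-F_k(x)\big)&\leq\theta F_k(x)(x_k-x'_k).\label{eq:el2}
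\end{align}
\end{lem}
\begin{proof}
Inequality \eqref{eq:el1} restates Assumption \ref{ass}. Let $\Delta=(x_k-x_k')(F_k(x')-F_k(x))\geq0$. Subtracting $\Delta$ on the left of \eqref{eq:el1} and $\theta\Delta\leq\Delta$ on the right gives \eqref{eq:el2}.
\end{proof}

The next lemma contains all that we need to know about the liability network. Its first part says that one unit of cash lowers the value of forced sales by at most one unit, however long the default cascades are. The underlying conservation argument is the one used for uniqueness in \cite{EN} and \cite{AFM}. The second part replaces a rise in prices by cash.

\begin{lem}\label{lem:cash}
Let $q\leq q'$ be in $B$.
\begin{enumerate}[label=(\roman*)]
\item For every $y\geq0$, we have $\ip{q}{X(a,q)}\leq\ip{q'}{X(a+y,q')}+|y|$.
\item The vector $w=\Gamma(a,q')\odot h(q'-q)\geq0$ satisfies $|w|=\ip{X(a,q')}{q'-q}$ and
\[
P(a+w,q)\geq P(a,q'),\qquad X(a+w,q)\leq X(a,q').
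\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Write $p=P(a,q)$ and $\gamma=\Gamma(a,q)$. For every bank,
\[
a_i+(\pi^Tp)_i+\gamma_i(hq)_i-p_i=\big(a_i+(\pi^Tp)_i+\gamma_0(hq)_i-\bar\ell_i\big)^+.
\]
Indeed, if $\gamma_i=\gamma_0$, then $p_i=\bar\ell_i$ and the bracket is non-negative. Otherwise the bank either defaults with $\gamma_i=1$ or liquidates exactly enough to pay $\bar\ell_i$, and both sides vanish. We sum over $i$ and use $|\pi^Tp|=|p|$. The left side becomes $|a|+\ip{q}{X(a,q)}$, and the right side is increasing in $(a,q)$. This proves (i).

(ii) Now write $p=P(a,q')$ and $\gamma=\Gamma(a,q')$. The formula for $|w|$ is immediate, and
\begin{align}\label{eq:swap}
a+\pi^Tp+\gamma\odot hq'=a+w+\pi^Tp+\gamma\odot hq.
\end{align}
The left side is at least $p$. Hence $p\leq a+w+hq+\pi^Tp$, and $P(a+w,q)\geq p$ by \eqref{eq:sub}. If $\gamma_i<1$, the $i$-th component of \eqref{eq:swap} is at least $\bar\ell_i$. Therefore $\Gamma(a+w,q)\leq\gamma$.
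\end{proof}

\section{Systemic risk of random networks with fire sales}\label{sec:risk}

Let $G=(A,L,H,f)$ be a random network with $N$ banks and $m$ assets. All four components may be random. We require that $L$ is integrable and that Assumption \ref{ass} holds with a deterministic $\theta$. Let $\eta:L^1\to\R$ be increasing, with $\eta(t)=t$ for constants $t$. Convexity is not needed, so Value at Risk is included. For $b>0$, we call $Y\in L^0(\R_+^N)$ \emph{acceptable} if $\eta(\Lambda(A+Y))\leq b$. The systemic risk $\rho_b(G)$ is defined by \eqref{eq:intro}, with the shortfall $\Lambda$ of the fire-sale model and $\inf\emptyset=\infty$.

\begin{defn}
A rule with capital $c$ is a Borel map $\varphi$ that assigns to each network $g$ with $N$ banks and $m$ assets an allocation $\varphi(g)\geq0$ with $|\varphi(g)|=c$. It is \emph{equivariant} if relabelling the banks relabels $\varphi(g)$ in the same way. It is \emph{fully equivariant} if, in addition, relabelling the assets (the columns of $h$ together with the functions $f_k$) leaves $\varphi(g)$ unchanged. We denote by $\rho_b^{\eq}(G)$ and $\rho_b^{\feq}(G)$ the infimum of the capital of equivariant, respectively fully equivariant, rules for which $\varphi(G)$ is acceptable.
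\end{defn}

Clearly $\rho_b\leq\rho_b^{\eq}\leq\rho_b^{\feq}$. Without node identifiers, the architectures of \cite{GMW} with holdings as node features give equivariant rules, and GNNs on the heterogeneous graph of banks and assets give fully equivariant rules.

We first work in a single scenario $g$. For $y\geq0$, we abbreviate
\[
q^y:=Q(a+y),\qquad x^y:=X(a+y,q^y).
\]
Then $q^y=F(x^y)$, $q^0\leq q^y$ and $x^y\leq x^0$.

\subsection{Frozen prices}
The simplest policy values all assets at the price $q^0$ that would prevail without intervention, and ignores that a bailout supports prices.

\begin{prop}\label{prop:frozen}
Let $\theta<1$. For every $y\geq0$,
\begin{align}\label{eq:gain}
\ip{x^y}{q^y-q^0}\leq\frac{\theta}{1-\theta}\,|y|,
\end{align}
and
\begin{align}\label{eq:sandwich}
M\Big(a+hq^0,\frac{|y|}{1-\theta}\Big)\leq\Lambda(a+y)\leq\Lambda^{\EN}(a+hq^0+y).
\end{align}
\end{prop}
\begin{proof}
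By \eqref{eq:el2} and Lemma \ref{lem:cash}(i),
\[
\ip{x^y}{q^y-q^0}\leq\theta\ip{q^0}{x^0-x^y}\leq\theta\big(|y|+\ip{x^y}{q^y-q^0}\big),
\]
which gives \eqref{eq:gain}. Lemma \ref{lem:cash}(ii), applied to $a+y$ and $q^0\leq q^y$, yields $w\geq0$ with $\Lambda^{\EN}(a+hq^0+y+w)\leq\Lambda(a+y)$. By \eqref{eq:gain}, $|y+w|\leq|y|/(1-\theta)$. This proves the first inequality in \eqref{eq:sandwich}. The second follows from $q^0\leq q^y$.
\end{proof}

\subsection{Price guarantees}
A better policy announces a target price $q\in B$ and compensates sellers for the gap between $q$ and the market price. Define
\[
\check q:=q\wedge F(X(a,q)),\qquad w^q:=\Gamma(a,q)\odot h(q-\check q).
\]
The subsidy $w^q$ is an ordinary cash allocation, so no new instrument is introduced. Once it is paid, the lender can act as if prices were fixed at $q$. The subsidy is cheap because it reduces sales itself, so that only the first round of price effects has to be financed.

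\begin{prop}\label{prop:guarantee}
Let $q\in B$ and $y\geq0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Lambda(a+y+w^q)\leq\Lambda^{\EN}(a+hq+y)$.
\item If $q\leq q^y$ and $c\geq|y|+\ip{x^y}{q^y-q}$, then
\[
M(a+hq,c)\leq\Lambda(a+y)\qquad\text{and}\qquad|w^q|\leq\theta c.
\]
\end{enumerate}
\end{prop}
\begin{proof}
(i) Put $a'=a+y+w^q$. Since $w^q\geq\Gamma(a+y,q)\odot h(q-\check q)$, Lemma \ref{lem:cash}(ii) and monotonicity give
\[
P(a',\check q)\geq P(a+y,q),\qquad X(a',\check q)\leq X(a+y,q)\leq X(a,q).
\]
Hence $\Psi_{a'}(\check q)\geq F(X(a,q))\geq\check q$, and $Q(a')\geq\check q$ by \eqref{eq:subprice}. It follows that $P(a',Q(a'))\geq P(a+y,q)$.

(ii) The first inequality follows from Lemma \ref{lem:cash}(ii), applied to $a+y$ and $q\leq q^y$. For the second, let $x=X(a,q)\geq x^y$. Both $q$ and $F(x)$ are at most $q^y=F(x^y)$. Together with \eqref{eq:el1}, this gives
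\[
x_k(q_k-\check q_k)=x_k\big(q_k-F_k(x)\big)^+\leq x_kq_k\Big(1-\frac{F_k(x)}{q_k^y}\Big)\leq\theta q_k(x_k-x^y_k).
\]
We sum over $k$ and apply Lemma \ref{lem:cash}(i) to obtain
\[
|w^q|\leq\theta\ip{q}{x-x^y}\leq\theta\big(|y|+\ip{x^y}{q^y-q}\big)\leq\theta c.\qedhere
\]
\end{proof}

\subsection{Bounds on the systemic risk}
Let $\rho_b^{\EN}(G)$ be the systemic risk \eqref{eq:intro} of the \emph{frozen network} $(A+HQ(A),L)$ under the aggregation function $\Lambda^{\EN}$. This is the quantity studied in \cite{GMW}.

\begin{thm}\label{thm:upper}
For every random network $G$ and every $b>0$,
\begin{align}\label{eq:main1}
\rho_b(G)\leq\rho_b^{\eq}(G)\leq(1+\theta)\,\rho_b(G).
\end{align}
If $\theta<1$, then moreover
\begin{align}\label{eq:main2}
\rho_b(G)\leq\rho_b^{\feq}(G)\leq\rho_b^{\EN}(G)\leq\frac{\rho_b(G)}{1-\theta},
\end{align}
and every allocation that is acceptable for the frozen network is acceptable for $G$.
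\end{thm}
\begin{proof}
For each $c\geq0$, Theorem \ref{thm:select} provides a Borel map $\psi^c(a,\ell)$ that attains $M(a,c)$; compare \cite[Proposition 4.7]{GMW}. We may take it equivariant. To do so, apply it to each of the $N!$ relabellings of $(a,\ell)$, undo the relabelling and average the results. The average is a minimiser because $\Lambda^{\EN}$ is convex.

We start with \eqref{eq:main2}. The rule $g\mapsto\psi^c(a+hq^0,\ell)$ is fully equivariant, and by \eqref{eq:sandwich} its shortfall is at most $M(a+hq^0,c)$. If some allocation with total $c$ is acceptable for the frozen network, this rule is therefore acceptable for $G$. Thus $\rho_b^{\feq}\leq\rho_b^{\EN}$. If $Y$ has total $c$ and is acceptable for $G$, the first inequality in \eqref{eq:sandwich} shows that $\psi^{c/(1-\theta)}(A+HQ(A),L)$ is acceptable for the frozen network. This proves \eqref{eq:main2}. The last assertion of the theorem follows from the second inequality in \eqref{eq:sandwich}.

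For \eqref{eq:main1}, fix $c$ and choose
\[
q(g)\in\operatorname{argmin}\big\{M(a+hq,c)\;\big|\; q\in B,\ |w^q|\leq\theta c\big\}.
\]
The constraint set contains $q^0$, since $w^{q^0}=0$. Write $q=(f_k(z_k))_k$ with $z\in[\gamma_0,1]^m$. The objective and the constraint are Borel in $g$ and continuous in $z$, so Theorem \ref{thm:select} gives a Borel choice of $q(g)$. The minimisation problem does not change when banks are relabelled. By evaluating the selection at the lexicographically smallest relabelling of $(a,\ell,h)$, we make $q(g)$ invariant. With $q=q(g)$,
\[
\varphi(g):=\psi^c(a+hq,\ell)+w^q+\frac{\theta c-|w^q|}{N}\,\mathbf 1
\]
is then an equivariant rule with capital $(1+\theta)c$. For every $y\geq0$ with $|y|=c$, the price $q^y$ satisfies the constraint by Proposition \ref{prop:guarantee}(ii). Both parts of that proposition now give
\[
\Lambda(a+\varphi(g))\leq M(a+hq(g),c)\leq M(a+hq^y,c)\leq\Lambda(a+y).
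\]
So $\varphi(G)$ is acceptable as soon as some allocation with total $c$ is.
\end{proof}

\begin{rem}
Suppose that some method, such as a trained GNN, secures the frozen network with capital at most $\alpha\rho_b^{\EN}(G)$. By Theorem \ref{thm:upper}, the same output secures $G$ with capital at most $\alpha\rho_b(G)/(1-\theta)$. The only change to the method is that the node feature $a$ is replaced by $a+hq^0$.
\end{rem}

\section{Computation of systemic risk measures}\label{sec:comp}

Both rules can be evaluated efficiently once the scenario is known. In this section all data are rational, the functions $f_k$ are piecewise linear, and a rational $\theta<1$ is fixed. Polynomial time means polynomial in the bit length of the input and in $\log(1/\delta)$, where $\delta\in(0,1)$ is a precision. For rational $q$, the vectors $P(a,q)$, $X(a,q)$ and $w^q$ are obtained from one linear program. We first approximate $q^0$ from below.

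\begin{lem}\label{lem:price}
One can compute in polynomial time a price $\hat q\in B$ with $\hat q\leq q^0$ such that, for all $y\geq0$,
\begin{align}\label{eq:hat}
\ip{x^y}{q^y-\hat q}\leq\frac{\theta}{1-\theta}|y|+\delta.
\end{align}
\end{lem}
\begin{proof}
Fix a mesh $\nu>0$. Let $q^{(0)}=F(K)$, and let $q^{(t+1)}$ be $\Psi_a(q^{(t)})$ rounded down to the lattice $q^{(0)}+\nu\mathbb Z^m$. By monotonicity, $q^{(0)}\leq q^{(1)}\leq\cdots\leq q^0$. Put $x^{(t)}=X(a,q^{(t)})\geq x^0$ and $e_t=\ip{x^0}{q^0-q^{(t)}}$. Lemma \ref{lem:cash}(i) with $y=0$ and inequality \eqref{eq:el2} give
\[
\ip{q^{(t)}}{x^{(t)}-x^0}\leq e_t,\qquad\ip{x^0}{q^0-F(x^{(t)})}\leq\theta\ip{F(x^{(t)})}{x^{(t)}-x^0}.
\]
Let $r_t=\prod_kq_k^{(t+1)}/q_k^{(t)}$. Each factor is at least one, so $q^{(t+1)}\leq r_tq^{(t)}$, and
\[
e_{t+1}\leq\theta\ip{q^{(t+1)}}{x^{(t)}-x^0}+2\nu|K|\leq\theta r_te_t+2\nu|K|.
\]
Any product of consecutive $r_t$ telescopes and is at most $r:=\prod_kf_k(\gamma_0)/f_k(1)$. Hence
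\[
e_t\leq r\Big(\theta^t\ip{K}{F(\gamma_0K)}+\frac{2\nu|K|}{1-\theta}\Big).
\]
Since $\log r$ is polynomially bounded, $e_t\leq\delta$ holds for polynomially bounded $t$ and $\log(1/\nu)$. Take $\hat q=q^{(t)}$. Then \eqref{eq:hat} follows from \eqref{eq:gain} and $x^y\leq x^0$.
\end{proof}

\begin{thm}\label{thm:alg}
Given $g$, $c\geq0$ and $\delta$, one can compute in polynomial time an allocation $\hat y\geq0$ and a number $\hat\Lambda$ such that
\[
\Lambda(a+\hat y)\leq\hat\Lambda\leq\Lambda(a+y)\quad\text{for all }y\geq0\text{ with }|y|\leq c,
\]
with either of the following guarantees:
\begin{enumerate}[label=(\roman*)]
\item $|\hat y|\leq c/(1-\theta)+\delta$, for an arbitrary number of assets;
\item $|\hat y|\leq(1+\theta+\varepsilon)c+\delta$, for any fixed $m$ and fixed rational $\varepsilon\in(0,1)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $\hat\Lambda=M(a+h\hat q,\,c/(1-\theta)+\delta)$, and let $\hat y$ attain this minimum. Since $\hat q\leq q^{\hat y}$, we have $\Lambda(a+\hat y)\leq\hat\Lambda$. The other inequality follows from \eqref{eq:hat} and Proposition \ref{prop:guarantee}(ii).

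(ii) Put $\varepsilon'=\varepsilon(1-\theta)/2$, $\nu=\delta/|K|$ and $c'=(1+\varepsilon/2)c+2\delta$. Consider the grid of all $q\in B$ with
\[
q_k-\hat q_k\in\{0\}\cup\{\nu(1+\varepsilon')^j\mid j=0,1,\ldots\},\qquad k\in[m].
\]
For fixed $m$ it has polynomially many points. Among those with $|w^q|\leq\theta c'$, choose one that minimises $M(a+hq,c')$. Let $\hat\Lambda$ be the minimal value, and let $\hat y$ be the sum of $w^q$ and an allocation attaining it. Then $|\hat y|\leq(1+\theta)c'\leq(1+\theta+\varepsilon)c+4\delta$, and $\Lambda(a+\hat y)\leq\hat\Lambda$ by Proposition \ref{prop:guarantee}(i).

Now let $|y|\leq c$, and round $q^y$ down to a grid point $q$. Then $q^y-q\leq\varepsilon'(q^y-\hat q)+\nu\mathbf 1$, so \eqref{eq:hat} gives $|y|+\ip{x^y}{q^y-q}\leq c'$. By Proposition \ref{prop:guarantee}(ii), this grid point takes part in the minimisation, and $\hat\Lambda\leq\Lambda(a+y)$. Finally, replace $\delta$ by $\delta/4$.
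\end{proof}

For a random network and any $c>\rho_b(G)$, running the algorithm in each scenario produces an acceptable allocation. For a deterministic network, the test $\hat\Lambda\leq b$ succeeds for $c=|\bar\ell|$ and for every $c>\rho_b$. Bisection on $[0,|\bar\ell|]$ therefore finds a successful $c\leq\rho_b+\delta$. This approximates $\rho_b$ from above within the factors of Theorem \ref{thm:alg}, up to an additive error $O(\delta)$.

\section{Limits of equivariant and efficient approximation}\label{sec:lower}

We now show that none of the preceding constants can be improved. All networks in this section are deterministic and have $\gamma_0=0$, $a=\mathbf 1$, linear inverse demand functions and an acyclic liability graph. Each bank holds at most one asset.

\begin{thm}\label{thm:lower}
Let $\theta\in(0,1]$, $T\in\N$ and $\varepsilon\in(0,\theta)$. For networks satisfying Assumption \ref{ass}, the following holds.
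\begin{enumerate}[label=(\roman*)]
\item There are a network $g$ and $b>0$ with
\[
\rho_b(g)\leq1\qquad\text{and}\qquad\rho_b^{\feq}(g)\geq1+\theta+\cdots+\theta^T-\varepsilon.
\]
\item Given $g$ and $b>0$, it is NP-hard to distinguish between
\[
\rho_b(g)\leq1\qquad\text{and}\qquad\rho_b(g)\geq1+\theta+\cdots+\theta^T-\varepsilon.
\]
\end{enumerate}
For $T=1$, both statements hold with a single illiquid asset, in which case $\rho_b^{\feq}=\rho_b^{\eq}$.
\end{thm}

Both parts use the same construction. Cash first runs through long default cascades and then reaches a group of defaulted sellers. If it arrives in concentrated form, some sellers recover and keep their assets. The price rises, and a fraction $\theta$ of the cash reappears at the head of another cascade. If the cash arrives thinly spread, all sellers stay in default and the price does not move. Concentration is prevented by symmetry in (i), and by an unsatisfiable constraint system in (ii). Nesting this mechanism $T$ times produces the geometric sum.

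Since Assumption \ref{ass} weakens as $\theta$ grows, we may lower $\theta$ slightly and assume that it is rational. We fix a small rational $\tau\in(0,1/2)$ and put
\[
\kappa:=\theta(1-\tau)^3,\qquad S:=1+\kappa+\cdots+\kappa^T,
\]
where $\tau$ is chosen such that
\begin{align}\label{eq:tau}
(1-\tau)(S-\tau)-\tau\geq1+\theta+\cdots+\theta^T-\varepsilon.
\end{align}

\subsection{Networks with prescribed capacities}
All assets have the inverse demand function $f_k(z)=1+\theta(1-z)$, which satisfies Assumption \ref{ass}. One node, the \emph{sink}, has no liabilities and no holdings. For every other bank $i$ we prescribe holdings $h_i\in\R_+^m$, a \emph{capacity} $\sigma_i>0$ and payment shares $\pi_{ij}$ that sum to one and form an acyclic graph. Along a topological order, we define
\[
p^\circ_i:=1+|h_i|+\sum_j\pi_{ji}p^\circ_j,\qquad\ell_{ij}:=\pi_{ij}(p^\circ_i+\sigma_i).
\]
Given $y\geq0$, let $p$, $q\geq\mathbf 1$ and $\gamma$ be the equilibrium payments, prices and liquidated fractions. We call $u_i:=p_i-p_i^\circ$ the \emph{flow} of bank $i$, and $\ip{h_i}{q-\mathbf 1}$ its \emph{price gain}. Let $n_i:=(1-\gamma_i)|h_i|$ be the number of units that it keeps. The clearing equations become
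\begin{align}\label{eq:flow}
u_i=\min\{\sigma_i,d_i\},\qquad d_i:=y_i+\sum_j\pi_{ji}u_j+\ip{h_i}{q-\mathbf 1}.
\end{align}
For a bank $i$ that holds asset $k$, the definitions of $\Gamma$ and $F$ give
\begin{align}\label{eq:keep}
n_i=\min\Big\{h_{ik},\frac{(d_i-\sigma_i)^+}{q_k}\Big\},\qquad K_k(q_k-1)=\theta\sum_{j:\,h_{jk}>0}n_j.
\end{align}
By acyclicity, $u\geq0$. The total shortfall is $\Lambda(a+y)=|\sigma|-|u|$. By \eqref{eq:keep}, each unit that is kept creates a total price gain of $\theta$, which the owners of the asset share in proportion to their holdings.

\subsection{Filters and their composition}

\begin{defn}
A \emph{filter} consists of three finite sets of banks with capacities: entries, relays and sellers. Entries pay only to relays, and relays pay only to sellers. Only sellers have holdings, all in the same asset; seller $i$ holds $h_i>0$ units and has capacity $\tau h_i$. The \emph{width} of the filter is the total capacity of its entries and is required to be at least one. For a vector $u\geq0$ indexed by the entries, put
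\[
z_i(u):=\sum_{\text{relays }j}\pi_{ji}\min\Big\{\sigma_j,\sum_{\text{entries }e}\pi_{ej}u_e\Big\},\qquad\ex(u):=\sum_{\text{sellers }i}\big(z_i(u)-\tau h_i\big)^+.
\]
A \emph{key} is a set of entries of total capacity one with the following property: if $u_e=\sigma_e$ on this set, then $z_i(u)\geq h_i$ for a set of sellers whose holdings sum to one.
\end{defn}

A \emph{chain} of capacity $s$ consists of $R$ banks of capacity $s$ without holdings, each of which, except the last, pays only to the next. A \emph{module} of size $\lambda$ is built from a filter as follows.
\begin{itemize}
\item Multiply all capacities and holdings by $\lambda$, and let the sellers pay to the sink.
\item Replace each entry by a chain of the same capacity, whose last bank inherits the payment shares of the entry.
\item Give the module an asset of its own. Add one bank, the \emph{holder}, which has capacity $\kappa\lambda$, receives no payments and owns the fraction $1-\tau$ of this asset. The holdings of the sellers make up the remaining fraction $\tau$.
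\end{itemize}

Given filters $\mathcal F_1,\ldots,\mathcal F_T$ of widths $C_1,\ldots,C_T$, we assemble a tree of modules. Level $0$ is a single chain of capacity $\kappa^T$ that pays to the sink. For $t=1,\ldots,T$, we attach to each chain of level $t-1$, of capacity $s$ say, a new module of size $s/\kappa$ built from $\mathcal F_t$. The holder of this module pays only to the first bank of that chain. The module and its own chains belong to level $t$. By induction,
\begin{align}\label{eq:size}
\text{the sizes of the modules of level $t$ sum to }\kappa^{T-t}C_1\cdots C_{t-1}.
\end{align}
For $T=1$ there is one module, and hence one asset.

The total capacity $\sigma^*$ of the banks outside chains does not depend on $R$. We choose
\[
R:=\lceil\sigma^*/\tau\rceil,\qquad b:=|\sigma|-RS.
\]
Since all widths are at least one, the banks in chains have total capacity at least $RS$, so $b>0$. An allocation is acceptable if and only if its flows satisfy $|u|\geq RS$.

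For a module of size $\lambda$, let $\lambda\uin$ be the vector of flows of the last banks of its chains. Let $O$ be the flow of its holder, and let $y'$ be the total cash allocated to its relays, its sellers and its holder. We call a chain \emph{full} if the flow of each of its banks equals the capacity.

\begin{lem}\label{lem:module}
For every allocation and every module of size $\lambda$:
\begin{enumerate}[label=(\roman*)]
\item $O\leq y'+\lambda\ex(\uin)$.
\item If the chains that correspond to a key are full, then $O=\kappa\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $n$ be the total number of units of the module's asset that are kept. The price gains of its owners sum to $\theta n$.

(i) By \eqref{eq:keep}, each owner keeps at most $(d_i-\sigma_i)^+=d_i-u_i$ units. For the holder, this is its allocation plus its price gain minus $O$. For a seller, it is at most its allocation plus its price gain plus $(\sum_j\pi_{ji}u_j-\sigma_i)^+$. Cash given to a relay raises the flow of that relay by at most the same amount. The last terms therefore sum to at most $\lambda\ex(\uin)$ plus the cash given to the relays. Altogether,
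\[
n\leq y'+\theta n-O+\lambda\ex(\uin),
\]
and the claim follows from $\theta\leq1$.

(ii) Suppose that $O<\kappa\lambda$. Then the holder keeps nothing, so at most the fraction $\tau$ of the asset is kept and its price is at most $1+\tau$. Each seller singled out by the key has $d_i$ at least as large as its holding. By \eqref{eq:keep}, it keeps at least the fraction $(1-\tau)/(1+\tau)\geq(1-\tau)^2$ of that holding. Thus $n\geq(1-\tau)^2\lambda$, and the price gain of the holder is $(1-\tau)\theta n\geq\kappa\lambda$. By \eqref{eq:flow}, this contradicts $O<\kappa\lambda$.
\end{proof}

\begin{prop}\label{prop:gap}
Put $\varepsilon_t:=\tau/(TC_1\cdots C_{t-1})$ for $t\in[T]$.
\begin{enumerate}[label=(\roman*)]
\item If each of $\mathcal F_1,\ldots,\mathcal F_T$ has a key, then $\rho_b\leq1$.
\item Let $y$ be acceptable. Suppose that, for all $t$, every module of level $t$ with $|\uin|\leq1/\tau$ satisfies $\ex(\uin)\leq\varepsilon_t$. Then $|y|\geq1+\theta+\cdots+\theta^T-\varepsilon$.
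\end{enumerate}
\end{prop}
\begin{proof}
(i) Mark the chain of level $0$. In each module attached to a marked chain, mark the chains of a key. The marked chains of level $t$ have capacities summing to $\kappa^{T-t}$. Give the first bank of each marked chain of level $T$ an amount equal to its capacity. This costs one unit and fills these chains. By Lemma \ref{lem:module}(ii) and downward induction on $t$, all marked chains are full. Hence $|u|\geq RS$.

(ii) Let $I$ be the total flow of the last banks of all chains. By \eqref{eq:flow}, flows increase along a chain. Therefore $RS\leq|u|\leq RI+\sigma^*$, and $I\geq S-\tau$. Every module of level $t$ and size $\lambda$ satisfies
\[
O\leq y'+\tau\lambda|\uin|+\lambda\varepsilon_t.
\]
For $|\uin|\leq1/\tau$ this follows from Lemma \ref{lem:module}(i), and otherwise from $O\leq\lambda$. The flow of the last bank of a chain is at most the cash allocated to the chain plus the flow of the attached holder, if there is one. Summing over all chains and using \eqref{eq:size}, we obtain $I\leq|y|+\tau I+\tau$. The claim now follows from \eqref{eq:tau}.
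\end{proof}

\subsection{Permutation-equivariant allocations}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
At every level we use the filter that consists of $\lceil\tau^{-2}\rceil$ disjoint paths from an entry through a relay to a seller. Entries and relays have capacity one, and each seller holds one unit. Any single entry is a key, so $\rho_b\leq1$ by Proposition \ref{prop:gap}(i).

Take two paths of one module and exchange them, together with the subtrees of modules attached to their chains and the assets of these subtrees. This relabelling leaves the network unchanged. It therefore fixes the output of every fully equivariant rule, and also the resulting greatest equilibrium. Hence all components of $\uin$ are equal within each module. If $|\uin|\leq1/\tau$, they are at most $\tau$, and $\ex(\uin)=0$. Proposition \ref{prop:gap}(ii) completes the proof.
\end{proof}

\begin{rem}
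The example uses exact symmetry, and an equivariant rule is free to treat banks differently when their cash positions differ. However, for a rule that is continuous in $a$, such as a given neural network, the failure persists on an open set of cash vectors. Indeed, $Q$ is a decreasing limit of continuous functions of $a$, so $\Lambda$ is lower semicontinuous.
\end{rem}

\subsection{Polynomial-time allocations}
For part (ii), we build filters from Label Cover instances (Theorem \ref{thm:lc}). Let the instance have vertex classes $V$ and $W$, alphabet $\Sigma$ and constraints $\chi_{vw}:\Sigma\to\Sigma$. The main obstacle is that a lender could spend all capital on a small part of $V$ and activate every label there. To exclude this, each entry serves a $D$-tuple of vertices, and the relays cap the flow of each tuple. The filter is defined as follows.
\begin{itemize}
\item The entries are the pairs $(\mathbf v,\boldsymbol\alpha)\in V^D\times\Sigma^D$, with capacity $|V|^{-D}$. Such an entry pays equal shares to the relays $(\mathbf v,j,\alpha_j)$, $j\in[D]$.
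\item The relays are the triples $(\mathbf v,j,\alpha)\in V^D\times[D]\times\Sigma$, with capacity $|V|^{-D}/D$. Such a relay pays equal shares to the sellers $(w,\chi_{v_jw}(\alpha))$, where $w$ runs through the neighbours of $v_j$.
\item The sellers are the pairs $(w,\beta)\in W\times\Sigma$, with holding $1/|W|$.
\end{itemize}
The width is $|\Sigma|^D$, whatever the size of the graph.

\begin{lem}\label{lem:lc}
If the instance has value one, the filter has a key. If the instance has value at most $s$, then every $u\geq0$ with $|u|\leq1/\tau$ satisfies
\[
\ex(u)\leq\frac{|\Sigma|}{\sqrt D}+\frac{s}{4\tau^3}.
\]
\end{lem}
\begin{proof}
Given entry flows $u$, let $\xi_v(\alpha)/|V|$ be the total flow of the relays $(\mathbf v,j,\alpha)$ with $v_j=v$. By biregularity,
\begin{align}\label{eq:z}
z_{w,\beta}(u)=\frac1{|W|}\,\E_{v\sim w}\Big[\sum_{\alpha:\,\chi_{vw}(\alpha)=\beta}\xi_v(\alpha)\Big],
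\end{align}
where $v$ is a uniformly chosen neighbour of $w$.

Suppose that the labels $\alpha(v)$ and $\beta(w)$ satisfy all edges. The entries $(\mathbf v,(\alpha(v_j))_j)$, $\mathbf v\in V^D$, have total capacity one. Filling them gives $\xi_v(\alpha(v))=1$ for all $v$, and hence $z_{w,\beta(w)}\geq1/|W|$ for all $w$. So they form a key.

Now let the value be at most $s$, and let $|u|\leq1/\tau$. For uniform $\mathbf v\in V^D$, define
\[
Z(\mathbf v):=\min\Big\{|\Sigma|,\ |V|^D\sum_{\boldsymbol\alpha}u_{\mathbf v,\boldsymbol\alpha}\Big\},\qquad Z_j(v):=\E[Z\mid v_j=v].
\]
Then $\E Z\leq1/\tau$. For fixed $\mathbf v$ and $j$, the relays $(\mathbf v,j,\cdot)$ have total flow at most $|V|^{-D}Z(\mathbf v)/D$. Hence $|\xi_v|\leq\bar Z(v):=D^{-1}\sum_jZ_j(v)$. We use the standard sampling property of direct products. The variables $Z_j(v_j)-\E Z$ are projections of $Z$ onto mutually orthogonal subspaces of centred variables, so $\sum_j\Var Z_j\leq\Var Z\leq|\Sigma|^2$. Convexity of the variance gives $\Var\bar Z\leq|\Sigma|^2/D$ for uniform $v\in V$. Therefore
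\begin{align}\label{eq:heavy}
\E_v\big[(|\xi_v|-1/\tau)^+\big]\leq\E_v\big|\bar Z(v)-\E Z\big|\leq|\Sigma|/\sqrt D.
\end{align}

Let $\mu_v=\xi_v/|\xi_v|$, or any probability vector if $\xi_v=0$. Let $\mu_w$ be the law of $\chi_{vw}(\alpha)$, where $v$ is a uniform neighbour of $w$ and $\alpha$ has law $\mu_v$. We insert
\[
\xi_v\leq\mu_v/\tau+(|\xi_v|-1/\tau)^+\mu_v
\]
into \eqref{eq:z}. By \eqref{eq:heavy}, the second term contributes at most $|\Sigma|/\sqrt D$ to all sellers together. Since $(x-\tau)^+\leq x^2/(4\tau)$, we get
\[
\ex(u)\leq\frac{|\Sigma|}{\sqrt D}+\E_w\sum_\beta\Big(\frac{\mu_w(\beta)}{\tau}-\tau\Big)^+\leq\frac{|\Sigma|}{\sqrt D}+\frac1{4\tau^3}\,\E_w\sum_\beta\mu_w(\beta)^2
\]
for uniform $w\in W$. Finally, label all vertices independently according to $\mu_v$ and $\mu_w$. The expected fraction of satisfied edges is $\E_w\sum_\beta\mu_w(\beta)^2$, which is therefore at most $s$.
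\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
We choose constants successively for $t=1,\ldots,T$. The widths $C_1,\ldots,C_{t-1}$ determine $\varepsilon_t$. Put $s_t=2\tau^3\varepsilon_t$, and let $\Sigma_t$ be the alphabet that Theorem \ref{thm:lc} provides for $s_t$. Choose an integer $D_t\geq(2|\Sigma_t|/\varepsilon_t)^2$ and set $C_t=|\Sigma_t|^{D_t}$. All these constants depend only on $\theta$, $T$ and $\varepsilon$.

Given a 3SAT formula, apply Theorem \ref{thm:lc} with each $s_t$. Let $\mathcal F_t$ be the resulting filter with $D=D_t$, and assemble the network. The filters have polynomial size and the tree has constant depth. By \eqref{eq:size}, $\sigma^*\leq\sum_tC_1\cdots C_{t-1}(2|\Sigma_t|+1)$, so $R$ is bounded by a constant. Paths in the liability graph thus have bounded length, and all data have polynomial bit length. The reduction therefore runs in polynomial time.

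If the formula is satisfiable, every filter has a key, and $\rho_b\leq1$ by Proposition \ref{prop:gap}(i). Otherwise, Lemma \ref{lem:lc} shows that the hypothesis of Proposition \ref{prop:gap}(ii) holds for every acceptable allocation. Hence $\rho_b\geq1+\theta+\cdots+\theta^T-\varepsilon$.
\end{proof}

\begin{cor}\label{cor:sharp}
For $\theta\in(0,1)$, the constants $1+\theta$ and $1/(1-\theta)$ in Theorem \ref{thm:upper} are the best possible for $\rho_b^{\eq}$ and $\rho_b^{\feq}$, respectively. It is NP-hard to approximate $\rho_b$ within any factor below $1+\theta$ for one asset, and within any factor below $1/(1-\theta)$ in general, even if a small additive error is allowed.

For $\theta=1$, the best constant for $\rho_b^{\eq}$ is $2$. In this case $\rho_b^{\feq}$ is not bounded by any constant multiple of $\rho_b$, and approximating $\rho_b$ within any constant factor is NP-hard.
\end{cor}
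\begin{proof}
Apply Theorem \ref{thm:lower} with small $\varepsilon$, once with $T=1$ and once with large $T$.
\end{proof}

\begin{rem}
Node identifiers remove the obstruction in Theorem \ref{thm:lower}(i), but not the one in (ii). Suppose that a family of Boolean circuits of polynomial size always returned acceptable allocations within a factor below these thresholds. The total of its output would decide the gap problem, which implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. This covers neural networks of any architecture that can be evaluated by such circuits, regardless of the cost of training.
\end{rem}

\section{Conclusion}
Although fire sales destroy convexity, the systemic risk measure stays within a factor $1/(1-\theta)$ of the one for an Eisenberg--Noe network with frozen prices. With many assets, neither a fully equivariant architecture on the bank--asset graph nor, unless $\mathrm P=\mathrm{NP}$, any polynomial-time algorithm has a better worst-case guarantee. With few assets, it pays to select a target price first. A price guarantee then reduces the problem to a linear program at the factor $1+\theta$, which is again optimal.

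The lower bounds come from purpose-built networks, and learned allocations may do better on empirical data. Proposition \ref{prop:guarantee} suggests a design for such experiments: an invariant network that predicts the target price, followed by an equivariant network for the convex problem. It also remains to treat price impact across assets and strategic liquidation.

\appendix
\section{Supplementary Theory}

\begin{thm}[Tarski \cite{Tarski}]\label{thm:tarski}
An increasing map $\Psi$ from a compact box in $\R^n$ to itself has a greatest fixed point. This point dominates every $x$ in the box with $x\leq\Psi(x)$.
\end{thm}

\begin{thm}[Measurable selection; see Corollary 18.8 and Theorem 18.19 in \cite{AB}]\label{thm:select}
Let $\mathcal G$ be a measurable space and $\mathcal Z$ a compact metric space. Let $J_1,J_2:\mathcal G\times\mathcal Z\to\R$ be measurable in the first and continuous in the second argument. If $\{z\mid J_1(g,z)\leq0\}$ is non-empty for every $g$, then a minimiser of $J_2(g,\cdot)$ on this set can be chosen as a measurable function of $g$.
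\end{thm}

A \emph{Label Cover} instance consists of a biregular bipartite graph with vertex classes $V$ and $W$, a finite alphabet $\Sigma$ and a map $\chi_{vw}:\Sigma\to\Sigma$ for each edge. Labels $\alpha:V\to\Sigma$ and $\beta:W\to\Sigma$ satisfy the edge $vw$ if $\chi_{vw}(\alpha(v))=\beta(w)$. The \emph{value} is the largest fraction of edges that can be satisfied simultaneously.

\begin{thm}[PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}; see \cite{Feige} for regularity]\label{thm:lc}
For every $s>0$ there are an alphabet $\Sigma$ and a polynomial-time map from 3SAT formulas to Label Cover instances over $\Sigma$ such that satisfiable formulas yield value one and unsatisfiable formulas yield value at most $s$.
\end{thm}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}. Third edition, Springer, 2006.

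\bibitem{AFM} H.~Amini, D.~Filipovi\'c and A.~Minca. Uniqueness of equilibrium in a payment system with liquidation costs. \emph{Operations Research Letters}, 44(1):1--5, 2016.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{BFFM} F.~Biagini, J.-P. Fouque, M.~Frittelli and T.~Meyer-Brandis. A unified approach to systemic risk measures via acceptance sets. \emph{Mathematical Finance}, 29(1):329--367, 2019.

\bibitem{CLY} N.~Chen, X.~Liu and D.~D. Yao. An optimization view of financial systemic risk modeling: Network effect and market liquidity effect. \emph{Operations Research}, 64(5):1089--1108, 2016.

\bibitem{CLWLY} Z.~Chen, J.~Liu, X.~Wang, J.~Lu and W.~Yin. On representing mixed-integer linear programs by graph neural networks. arXiv:2210.10759, 2022.

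\bibitem{CFS} R.~Cifuentes, G.~Ferrucci and H.~S. Shin. Liquidity risk and contagion. \emph{Journal of the European Economic Association}, 3(2--3):556--566, 2005.

\bibitem{Demange} G.~Demange. Contagion in financial networks: A threat index. \emph{Management Science}, 64(2):955--970, 2018.

\bibitem{EW} B.~Egressy and R.~Wattenhofer. Bailouts in financial networks. arXiv:2106.12315, 2021.

\bibitem{EN} L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47(2):236--249, 2001.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{Feinstein} Z.~Feinstein. Financial contagion and asset liquidation strategies. \emph{Operations Research Letters}, 45(2):109--114, 2017.

\bibitem{GMW} L.~Gonon, T.~Meyer-Brandis and N.~Weber. Computing systemic risk measures with graph neural networks. arXiv preprint, 2024; version of September 2025.

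\bibitem{JP} M.~O. Jackson and A.~Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. arXiv:2012.12861, 2020.

\bibitem{LLPP} Z.~Li, X.~Lin, B.~Peleato-Inarrea and I.~Pollak. Optimal monitoring and mitigation of systemic risk in financial networks. arXiv:1410.2570, 2014.

\bibitem{MZW} J.~Ma, S.~Zhu and Y.~Wu. Joint effects of the liability network and portfolio overlapping on systemic financial risk: Contagion and rescue. \emph{Quantitative Finance}, 21(5):753--770, 2021.

\bibitem{PK} M.~Papachristou and J.~Kleinberg. Allocating stimulus checks in times of crisis. arXiv:2106.07560, 2021.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{Tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

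\bibitem{XMXZ} S.~Xiao, J.~Ma, L.~Xia and S.~Zhu. Optimal systemic risk bailout: A PGO approach based on neural network. arXiv:2212.05235, 2022.

\end{thebibliography}

\end{document}
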